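# Patch-to-Delete: Amortized Sublinear-Time Unlearning for Stable SGD on Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data attribution offers a route to machine unlearning: predict what retraining would produce, then move the model there. But attribution is expensive, and its predictions go stale as deletions accumulate. We show that it can nevertheless pay for itself.

We study SGD with $n$ examples and $p\ge n$ parameters, where the data have bounded spectral norm and each loss is a possibly non-convex function, with bounded derivatives, of a few linear features. Suppose that the number of these features, the number of epochs, and the factor by which training amplifies gradient errors are all $n^{o(1)}$. At a suitable step size, the last condition holds for convex losses, and for non-convex losses over training time $o(\log n)$.

Our deterministic algorithm, Datamodel Patching (DMP), answers every request in an adversarial stream with weights within Euclidean distance $\xi$ of retraining. With all attribution and retraining counted, its amortized cost over a long stream is $p\,n^{(\omega-1)/2+o(1)}/\xi$, where $\omega<2.372$ is an exponent for matrix multiplication. A single pass over the data costs $pn$. If training interpolates gradients on a random grid, which changes the features by at most $\alpha$ in root mean square, unlearning becomes *exact* at expected amortized cost $p\,n^{\omega/3+o(1)}/\alpha^{1/3}$.

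Finally, we show that DMP corrects a nearly optimal number of examples, and that any polynomial saving over one pass yields a subcubic algorithm for approximate matrix multiplication.

## 1 Introduction

An unlearning algorithm removes training examples from a model, and is useful only if it does so more cheaply than retraining. The problem is hardest when there are at least as many parameters as examples. One example can then change its own prediction by a constant, so its influence cannot be hidden under a small amount of noise.

Georgiev et al. [GRP+24] approach this setting through *predictive data attribution*. They precompute a datamodel, use it to predict the outputs of the retrained model, and fine-tune toward those outputs on the forget set and a sample of the retain set. The method does well empirically. Its main experiments, however, use 20,000 training runs to fit the datamodel, an expense that is treated as amortized over future requests. The authors leave open how to reduce this cost, how to choose the retained examples, and when a sequence of deletions forces the datamodel to be recalibrated.

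These questions are linked by what we call the *stale datamodel problem*. A datamodel saves time only if it remains usable for long enough to repay its cost, and existing guarantees do not show that it does. Per-example influence vectors can be applied quickly, but the method of Qiao et al. [QZTW25] spends $O(n^2p)$ operations computing them, the equivalent of $n$ passes over the data. Any such additive rule can also be wrong by a constant after just two deletions (Section 3.1). Newton updates are accurate for high-dimensional convex models with random features, for up to about $n^{1/4}$ deletions [PAZ+25], but applying a dense inverse Hessian costs as much as a pass.

**This work.** We give unlearning algorithms whose total cost per request is polynomially less than one pass. They apply to *multi-index losses*, in which each example sees the parameters through $s$ linear features. Examples include logistic regression and smooth narrow networks on high-dimensional inputs. We assume bounded derivatives and bounded spectral norm, and otherwise allow arbitrary data and requests. There are two main ideas.

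1. **Patch the datamodel where it is wrong.** We use a datamodel that predicts the gradient of every example at every epoch. These predictions can be checked without touching the high-dimensional inputs, and their errors change in an approximately sparse way. Correcting the large errors keeps one datamodel useful for a nearly linear number of adversarial deletions.

2. **Make the datamodel locally exact.** If training interpolates each gradient linearly on a randomly shifted grid, the datamodel makes no error at an example whose features stay in the same cell. Patching the remaining examples reproduces retraining exactly.

The resulting costs per request are as follows.

| Guarantee | Training | Amortized cost | With $\omega=2.372$ | With Strassen's algorithm |
|---|---|---|---|---|
| Weights within $\xi$ of retraining (Theorem 2) | Unmodified SGD | $p\,n^{(\omega-1)/2}/\xi$ | $p\,n^{0.686}/\xi$ | $p\,n^{0.904}/\xi$ |
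| Exact unlearning (Theorem 3) | SGD interpolated to accuracy $\alpha$ | $p\,n^{\omega/3}/\alpha^{1/3}$, expected | $p\,n^{0.791}/\alpha^{1/3}$ | $p\,n^{0.936}/\alpha^{1/3}$ |

The table is for streams long enough to absorb the first datamodel. It omits a fixed polynomial in $\log n$, $s$, the number of epochs, and a stability parameter that we call the *gain*. We prove that the gain is at most linear in the number of epochs for convex losses, and at most exponential in the training time for non-convex losses. Thus the speedup covers non-convex training for up to a small multiple of $\log n$ units of time. It does not cover the wide ResNets used in [GRP+24].

For least squares, savings of this kind follow from dynamic matrix inversion [San04]. To our knowledge, they were not previously known even for logistic regression with $p\ge n$.

Section 2 sets up the problem. Section 3 presents DMP, and Section 4 presents its exact variant. Section 5 gives two converse results. Related work and proofs are in the appendices.

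## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices. We count real arithmetic operations, comparisons, rounding, and draws of random reals at unit cost. Throughout, $\omega\in(2,3]$ is any constant for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=\log_2 7$ [Str69] or $\omega=2.372$ [ADV+25]. A recent preprint [Ope26] gives every $\omega>9/4$.

### 2.1 Machine unlearning

Let $S$ be a dataset of $n$ examples and $\mathcal A$ a learning algorithm with a random seed. Requests arrive one at a time, and each deletes one example. Write $S_t$ for the retain set after $t$ requests. The unlearner must output weights $\hat\theta_t$ before it sees the next request.

**Definition 1 (Tracking and exact unlearning).** An unlearner *$\xi$-tracks* $\mathcal A$ if
$$\|\hat\theta_t-\mathcal A(S_t)\|\le\xi$$
for every seed, every request sequence and every $t$, where retraining uses the original seed. It is *exact* [GGVZ19] if, for every fixed request sequence and every $t$, the output $\hat\theta_t$ has the same distribution as $\mathcal A(S_t)$.

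Tracking is a worst-case guarantee, so it also holds when requests depend on earlier outputs.

### 2.2 Models and training

**Assumption 1 (Multi-index losses).** Example $i$ has loss $\phi_i(X_i\theta)$, where $\theta\in\mathbb R^p$, $p\ge n$, and $X_i\in\mathbb R^{s\times p}$. The matrix $X$ obtained by stacking the $X_i$ satisfies $\|X\|\le1$. The gradient $g_i=\nabla\phi_i$ satisfies
$$\|g_i(x)\|\le1,\qquad \|\nabla g_i(x)\|\le1,\qquad \|\nabla g_i(x)-\nabla g_i(x')\|\le\|x-x'\|.$$
Both $g_i$ and $\nabla g_i$ can be evaluated in $\mathrm{poly}(s)$ operations.

We call $X_i\theta$ the *features* of example $i$. Other constant bounds on the derivatives can be absorbed into the step size. The norm bound allows inputs of constant length. For instance, it holds with high probability for inputs drawn from $N(0,I_d/(9d))$ with $d\ge n$. A gradient step of constant size can then change an example's own features by a constant.

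Logistic regression has $s=1$. A two-layer tanh network of constant width $m$, with fixed output weights and logistic loss, has $s=m$.

More generally, consider a smooth network with first layer $W\in\mathbb R^{m\times d}$ and further trainable parameters $b\in\mathbb R^{m'}$, where $m$ and $m'$ are constants. Set $\theta=(W,\sqrt n\,b)$ and $X_i\theta=(Wx_i,b)$. Then $s=m+m'$, and $\|X\|\le1$ whenever the matrix of inputs has norm at most one. With bounded labels, the derivative bounds hold up to a constant if the $s$ features are smoothly clipped outside a fixed box.

**Training.** The seed fixes an initialization and, for each of $E$ epochs, an ordered partition of the examples into at most $B$ minibatches. Each minibatch performs the update
$$\theta\leftarrow\theta-\eta\sum_{i\ \text{retained in the minibatch}}X_i^\top g_i(X_i\theta).$$
After each epoch, weight decay multiplies $\theta$ by a fixed $\gamma\in(0,1]$. Retraining skips deleted examples, so its result does not depend on their contents.

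Call each pair of an epoch and an example a *visit*, and number the $N=nE$ visits in time order. For visit $a$, let $u_a\in\mathbb R^s$ be its features and $v_a\in\mathbb R^s$ the gradient it applies. The *mask* $z_a\in\{0,1\}$ records whether its example is retained. If we also allow a gradient error $e_a$ at each visit, training is described by
$$u=c+Mv,\qquad v_a=z_a\,g_a(u_a)+e_a,\qquad \theta=c'+Pv. \tag{1}$$
Here $\theta$ is the final model, and $c,c'$ come from the initialization. The block $M_{ab}$ is a known scalar multiple of $X_aX_b^\top$, and the block $P_b$ is a known scalar multiple of $X_b^\top$.

The matrix $M$ is strictly block lower triangular. Hence (1) has a unique solution, which we denote by $u(z,e)$ and $\theta(z,e)$. Retraining returns $\theta(z,0)$.

**Definition 2 (Gain).** Training has *gain* $\Lambda\ge1$ if, for every seed, mask $z$ and errors $e,e'$,
$$\max\{\|u(z,e)-u(z,e')\|,\ \|\theta(z,e)-\theta(z,e')\|\}\le\Lambda\|e-e'\|.$$

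Our algorithms are given a bound $\Lambda$ that is fixed before the data are seen. The next lemma supplies one.

**Lemma 1 (Proof in Appendix B.1).** *Suppose that Assumption 1 holds, that $\nabla^2\phi_i\succeq-\mu I$ for some $\mu\in[0,1]$, and that $\eta\le1/(2+2\lceil\log_2B\rceil)$. Then training has gain $\Lambda=3E\exp(5\mu\eta E)$.*

One may always take $\mu=1$, and one may take $\mu=0$ for convex losses. From now on, $\tilde O(\cdot)$ hides a fixed polynomial in $s$, $E$, $\Lambda$ and $\log n$.

### 2.3 Predictive data attribution

A linear datamodel [IPE+22] predicts the result of training as a linear function of the examples included. We use a finer version, which predicts the response of the whole trajectory to a change at any visit.

Fix a base run $(u^0,v^0,\theta^0)$ with mask $z^0$, and a block diagonal matrix $D$ of $s\times s$ slopes. The *datamodel* is the pair
$$R=M(I-DM)^{-1},\qquad Q=P(I-DM)^{-1}.$$
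When $D_a=z^0_a\nabla g_a(u^0_a)$, these are the derivatives of unrolled training, as in [HNM19, IE25].

The datamodel assumes that visit $a$, on features $x$, applies the gradient $v_a^0+D_a(x-u_a^0)$. Under a mask $z$, the *residual* of this prediction is
$$r^z_a(x)=z_a\,g_a(x)-v^0_a-D_a(x-u^0_a).$$

**Lemma 2 (Proof in Appendix B.2).** *The datamodel can be computed in $\tilde O(p\,n^{\omega-1})$ operations, and $R$ is strictly block lower triangular. For every $w\in\mathbb R^{Ns}$ and every mask $z$, the vectors*
$$u=u^0+Rw,\qquad\theta=\theta^0+Qw \tag{2}$$
*solve (1) with errors $e_a=w_a-r_a^z(u_a)$. This identity holds for arbitrary functions $g_a$.*

## 3 DMP: Unlearning by patching datamodel predictions

We first explain why a datamodel needs corrections. We then show that few corrections suffice, and use this to decide when to recalibrate.

### 3.1 Motivation: the stale datamodel problem

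Take two copies of an input $x$ with $\|x\|^2=1/2$ and logistic loss, and let all other inputs be orthogonal to $x$. Run two full-batch steps from zero with $\eta=1/2$ and no weight decay. If $k$ copies are retained, the component of the model along $x$ is
$$\left(\frac k4+\frac{k}{2(1+\exp(k/8))}\right)x.$$
This is not affine on $k\in\{0,1,2\}$. Every additive datamodel therefore has constant error on some forget set of size at most two, however large $n$ is.

Recomputing the datamodel that often would cost more than retraining. But the failure in this example involves only two examples, which suggests repairing it locally.

### 3.2 The patching algorithm

A *state* is a triple $(u,\theta,w)$ satisfying (2). The operation $\textsf{Patch}(a,\Delta)$ changes it by
$$w_a\leftarrow w_a+\Delta,\qquad u\leftarrow u+R_{\cdot a}\Delta,\qquad\theta\leftarrow\theta+Q_{\cdot a}\Delta.$$
A patch costs $\tilde O(p)$. Evaluating the residuals at *all* visits costs only $\tilde O(n)$, because the state already contains their features.

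By Lemma 2, our task is to keep $w$ close to the residuals using few patches. Algorithm 1 does this for one *phase* of $K\le n$ requests. It writes $z^t$ for the mask after request $t$ of the phase, and $r^t$ for $r^{z^t}$.

> **Algorithm 1: Datamodel Patching (DMP), one phase**
>
> **Input:** mask $z^0$; phase length $K$; accuracy $\xi$; gain $\Lambda$.
>
> 1. Train with mask $z^0$ and compute the datamodel with $D_a=z_a^0\nabla g_a(u_a^0)$.
> 2. Store $(u^0,\theta^0,0)$ as state $0$. Set $J=\lfloor\log_2K\rfloor+1$ and $\beta=\xi/(\Lambda J)$.
> 3. For each request $t=1,\dots,K$:
>    1. Let $h$ be the largest power of two dividing $t$. Set $t'=t-h$ and $\kappa=\beta^2/(6\Lambda^2E\sqrt{Kh})$.
>    2. Copy state $t'$ into $(u,\theta,w)$ and set $y=0$.
>    3. For $a=1,\dots,N$, compute $\Delta_a=r_a^t(u_a)-r_a^{t'}(u_a^{t'})$.
>       - If $z_a^t=1$, $\|\Delta_a\|\le\kappa$ and $y+\|\Delta_a\|^2\le\beta^2$, *skip* the visit and add $\|\Delta_a\|^2$ to $y$.
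>       - Otherwise, if $\Delta_a\ne0$, call $\textsf{Patch}(a,\Delta_a)$.
>    4. Store the result as state $(u^t,\theta^t,w^t)$ and output $\theta^t$.

**Theorem 1 (Proof in Appendix B.3).** *Suppose that Assumption 1 holds, that training has gain $\Lambda$, and that $\xi\in(0,1]$. For every request sequence and every $t\le K$, Algorithm 1 satisfies $\|\theta^t-\theta(z^t,0)\|\le\xi$. Its first $t$ requests use at most*
$$37\,\Lambda^6E^2J^3\cdot\frac{tK}{\xi^2}$$
*patches in total.*

In particular, any forget set of size $k$ can be removed with $\tilde O(k^2/\xi^2)$ patches. For fixed $\Lambda$ and $E$, this bound does not depend on $n$, $p$ or $s$.

The reason is that $k$ deletions move the vector of all features by only $\tilde O(\sqrt k)$. The slope of a residual is at most the distance its features have moved. So over $h$ requests, the change in the residuals is bounded entrywise by a product of two vectors, of norms $\tilde O(\sqrt K)$ and $\tilde O(\sqrt h)$. This product has $\ell_1$ norm $\tilde O(\sqrt{Kh})$, and all but $\tilde O(Kh/\xi^2)$ of its entries can be ignored.

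Starting from state $t-h$ prevents the ignored entries from accumulating: each state inherits error from at most $J$ sweeps.

### 3.3 Recalibration

A longer phase spreads the cost of attribution over more requests, but requires more patches per request. Balancing the two costs gives our main result.

**Theorem 2 (Proof in Appendix B.4).** *Suppose that Assumption 1 holds, that training has gain $\Lambda$, and that $\xi\in(0,1]$. There is a deterministic unlearner that $\xi$-tracks SGD and processes any $T\le n$ requests in*
$$\tilde O\!\left(p\,n^{\omega-1}+T\cdot\frac{p\,n^{(\omega-1)/2}}{\xi}\right)$$
*operations, including all training and attribution.*

The first term is absorbed once $T\ge\xi n^{(\omega-1)/2}$. With $\omega=2.372$, we can delete the entire dataset in any order, and publish a model after each deletion, for the price of $\tilde O(n^{0.686}/\xi)$ passes.

**Certified unlearning.** Let $\varepsilon,\delta\in(0,1)$, and add independent noise $N(0,\sigma^2I)$ to each output, where $\sigma=2\xi\sqrt{\ln(1.25/\delta)}/\varepsilon$. Two Gaussians with this covariance whose means are within $\xi$ are $(\varepsilon,\delta)$-indistinguishable [DR14, Theorem A.1]. Thus each release is $(\varepsilon,\delta)$-indistinguishable from retraining followed by the same noise, even given the seed and earlier releases.

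For a fixed request sequence, averaging over the seed gives $(\varepsilon,\delta)$-unlearning of the full weights in the sense of [NRS21]. Each feature receives noise of standard deviation at most $\sigma$. For example, $\xi=n^{-0.1}$ gives vanishing noise at amortized cost $\tilde O(p\,n^{0.786})$.

**Convex risk minimization.** Suppose that the $\phi_i$ are convex and $\lambda>0$ is constant. The same time bound then holds for tracking the minimizer of $\sum_{i\in S_t}\phi_i(X_i\theta)+\frac\lambda2\|\theta\|^2$.

To see this, train from zero with $B=1$, $\eta=1/2$ and $\gamma=1/(1+\lambda/2)$. Each epoch is a $\gamma$-contraction whose fixed point is the minimizer, and the minimizer has norm at most $\sqrt n/\lambda$. So $E=O(\log(n/\xi))$ epochs reach distance $\xi/2$. Now apply Theorem 2 with accuracy $\xi/2$ and $\Lambda=3E$.

## 4 Exact unlearning with interpolated gradients

Georgiev et al. observe that the reference for unlearning can be any useful learner that never sees the forget set. We use this freedom to choose a learner for which the datamodel is exactly right at most visits.

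**Interpolated SGD.** Fix a mesh size $\tau$. For each visit $a$, draw an independent uniform shift $\zeta_a\in[0,\tau)^s$. Divide each cube of the grid $\zeta_a+\tau\mathbb Z^s$ into simplices according to the order of the coordinates within the cube. This is the Freudenthal–Kuhn triangulation [Kuh60].

Let $\tilde g_a$ agree with $g_a$ at grid points and be affine on each simplex. Evaluating it takes a sort and $s+1$ evaluations of $g_a$. The learner $\mathcal A_\tau$ is SGD with $\tilde g_a$ in place of $g_a$, and the shifts are part of its seed.

> **Algorithm 2: Exact DMP, one phase**
>
> **Input:** mask $z^0$; phase length $K$; mesh size $\tau$.
>
> 1. Draw fresh shifts and run $\mathcal A_\tau$ with mask $z^0$.
> 2. Let $D_a$ be $z^0_a$ times the slope of $\tilde g_a$ on a simplex containing $u_a^0$. Compute the datamodel, and define residuals using $\tilde g_a$.
> 3. For each request $t=1,\dots,K$:
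>    1. Set $(u,\theta,w)=(u^0,\theta^0,0)$.
>    2. For $a=1,\dots,N$, call $\textsf{Patch}(a,r_a^t(u_a))$ if this residual is nonzero.
>    3. Output $\theta$.

**Theorem 3 (Proof in Appendix B.5).** *Suppose that Assumption 1 holds and that SGD has gain $\Lambda$. Let $\alpha\in(0,1]$ and $\tau=\sqrt\alpha/(2\Lambda s\sqrt E)$.*

1. *For every retain set and all shifts, the outputs $\tilde\theta$ of $\mathcal A_\tau$ and $\theta$ of SGD, with the same initialization and minibatches, satisfy $\|\tilde\theta-\theta\|\le\alpha\sqrt n$. In particular, $\frac1n\sum_i\|X_i\tilde\theta-X_i\theta\|^2\le\alpha^2$.*

2. *There is an exact unlearner for $\mathcal A_\tau$. Each of its outputs equals the result of retraining on the current retain set with the current seed.*

3. *This unlearner processes any $T\le n$ requests in expected time*
$$\tilde O\!\left(p\,n^{\omega-1}+T\cdot\frac{p\,n^{\omega/3}}{\alpha^{1/3}}\right),$$
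*including all training and attribution, even if the requester sees the current seed.*

After $K$ deletions, a typical visit has moved by $\tilde O(\sqrt{K/n})$. Only about $\sqrt{nK}/\tau$ visits should therefore leave their simplices. Continuity of the interpolation ensures that these crossings do not set off a cascade of further ones.

The outputs of Algorithm 2 equal retraining for arbitrary losses and data. Assumption 1 and the gain are needed only for the running time and the comparison with ordinary SGD.

Under adaptive requests, the whole transcript is that of a server which retrains after every request and redraws its shifts once per phase. As for any server that reuses randomness, such requests can be correlated with the seed [GJN+21].

## 5 Understanding the cost of DMP

We now examine two features of these results: the number of examples that are corrected, and the use of fast matrix multiplication.

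### 5.1 How many examples must be corrected?

The quadratic dependence in Theorem 1 cannot be improved by choosing the examples more carefully. Say that an update *uses* a set of examples if it changes only coordinates on which at least one of their inputs is nonzero. For a linear predictor, this includes fine-tuning on those examples with SGD or Adam, toward any targets.

**Theorem 4 (Proof in Appendix B.6).** *Let $1\le k\le n/3$ and $0<\xi\le1/3000$. There is an instance of Assumption 1 with $s=1$, $E=2$ and constant gain, and a forget set of size $k$, with the following property. Any update that brings the trained model within $\xi$ of retraining must use*
$$\Omega\big(\min\{n,\ k^2/\xi^2\}\big)$$
*examples. On this instance, each patch uses one example.*

### 5.2 Is fast matrix multiplication necessary?

With $\omega=3$, Theorems 2 and 3 give no amortized saving over a pass. The next result shows that any method with such a saving must itself multiply matrices quickly.

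**Theorem 5 (Proof in Appendix B.7).** *Consider convex instances of Assumption 1 with $p=n$, $s=1$ and two full-batch epochs. Suppose that an unlearner handles every request stream on these instances in total time $\mathcal T(n)$, including preprocessing. Let $A,A'$ be $m\times m$ matrices of norm at most one.*

1. *If the unlearner $\xi$-tracks SGD, then $AA'$ can be computed with error at most $32\xi$ in every column, in time $\mathcal T(3m)+O(m^2)$.*

2. *If it is exact for SGD, or for $\mathcal A_\tau$ with $\tau\le1/8$, then $AA'$ can be computed exactly in that time.*

On these instances, exact unlearning and matrix multiplication therefore admit polynomial savings together. Saving a factor $n^c$ over one pass per request saves the same factor over cubic multiplication. Conversely, saving $n^c$ in multiplication saves $n^{c/3}$ per request, up to logarithms, by Theorem 3 with constant $\alpha$.

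## 6 Conclusion and Discussion

For stable SGD on multi-index losses, attribution can repay its full cost, even against adversarial deletions and without convexity. The datamodel's residuals identify the examples to correct, and the growth in their number determines when to recalibrate. Several limitations remain.

**Wide networks and nonsmooth activations.** Our bounds are polynomial in $s$, which counts the trainable parameters above the first layer. They give a speedup only when $s$ is at most a small power of $n$. ReLU networks also fall outside Assumption 1.

**Long non-convex training.** The worst-case gain bound is exponential in the training time. Algorithm 2 remains correct beyond this range, and its cost is determined by how many visits actually change cells. We do not know how large this number is in practice.

**Stored information.** Our guarantees concern published weights. The internal state takes $\tilde O(np)$ space and contains information about a deleted example until the end of its phase. We also assume exact arithmetic.

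**The optimal exponent.** Theorem 4 nearly settles the number of patches from one datamodel, but Theorem 5 leaves a polynomial gap in the total running time.

# Appendices

## A Related work

**Unlearning through attribution.** Our starting point is [GRP+24]. For linear regression, Izzo et al. [ISCZ21] earlier used precomputed quantities to predict and match the retrained outputs on the forget set. DeltaGrad [WDD20] replays training with approximate gradients and periodically computes exact ones. Qiao et al. [QZTW25] store one vector per example from a linearization of SGD. DMP uses a similar linearization, but finds and corrects its errors, which gives any prescribed accuracy.

Gunn [Gun26] sketches higher derivatives of training to predict scalar measurements of the retrained model, assuming that their Taylor coefficients decay. His method covers general arithmetic circuits and needs much less precomputation at constant accuracy. Our guarantees are for a narrower class of models, but cover the whole weight vector through streams of any length.

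**Certified and exact unlearning.** Newton and gradient updates give certified unlearning for convex losses [GGHM20, NRS21, SAKS21], with extensions to $p$ proportional to $n$ [ZAK+25, PAZ+25]. Methods for more general non-convex losses use rewinding or noisy fine-tuning [MK24, KAJ+25]. Exact methods use sharding [BCC+21] or stability in total variation [UMR+21].

Randomly shifted grids were used for deletion in $k$-means by Ginart et al. [GGVZ19], to keep the computation unchanged under most deletions. In Section 4, the model may change at every deletion, and it is most of the *slopes* that stay fixed. Following a piecewise linear solution through changes in the data goes back at least to decremental support vector machines [CP00].

**Dynamic linear algebra.** Combining sparse corrections with periodic rebuilding by fast multiplication is standard in dynamic matrix inversion [San04, BNS19] and interior point methods [CLS19]. Dyadic schedules for lazy coordinate updates also appear in that literature [LV21]. We borrow both devices. The additional ingredients are the $\ell_1$ bound on changes in the nonlinear residual and the bound on cell crossings along an SGD trajectory.

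## B Proofs

### B.1 Proof of Lemma 1

Compare two runs with the same seed and mask, and let $f=e-e'$. Their differences satisfy
$$\delta v_a=H_a\,\delta u_a+f_a,$$
where $H_a$ is $z_a$ times an average of Hessians. In particular, $H_a$ is symmetric and $-\mu I\preceq H_a\preceq I$. Fix these matrices, so that the differences solve a linear system.

Consider one epoch, with incoming difference $\delta\theta_{\rm in}$. Restrict $\delta u$, $\delta v$ and $f$ to this epoch. Then
$$\delta u=X\delta\theta_{\rm in}-\eta L\,\delta v,$$
where $L$ is the strictly lower triangular part of $XX^\top$ with respect to the ordered minibatches.

We use the standard dyadic bound for triangular truncation (see [KP70]). Recursively halving the list of minibatches writes $L$ as a sum of $\lceil\log_2B\rceil$ matrices. Each consists of submatrices of $XX^\top$ on disjoint rows and disjoint columns, and so has norm at most one. Therefore $\eta\|L\|\le1/2$. Since $\|\delta v\|\le\|\delta u\|+\|f\|$, we obtain
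$$\|\delta u\|\le2\|\delta\theta_{\rm in}\|+\|f\|. \tag{3}$$

By linearity, we may bound the effects of $f$ and $\delta\theta_{\rm in}$ on the outgoing difference separately. If $\delta\theta_{\rm in}=0$, then (3) gives
$$\|\delta\theta_{\rm out}\|\le\eta\|\delta v\|\le2\eta\|f\|\le\|f\|.$$

If $f=0$, then $\|X\|\le1$ implies that one minibatch increases $\|\delta\theta\|^2$ by at most
$$\sum_{a\ \text{in the minibatch}}\big\langle\delta u_a,\,(-2\eta H_a+\eta^2H_a^2)\,\delta u_a\big\rangle .$$
For $x\in[-\mu,1]$ and $\eta\le1/2$, we have $-2\eta x+\eta^2x^2\le\frac52\eta\mu$. Summing over minibatches and using (3) gives $\|\delta\theta_{\rm out}\|^2\le(1+10\eta\mu)\|\delta\theta_{\rm in}\|^2$.

Weight decay only reduces these norms. In general, therefore,
$$\|\delta\theta_{\rm out}\|\le\exp(5\eta\mu)\|\delta\theta_{\rm in}\|+\|f\|.$$

Now let $f$ range over all epochs. By Cauchy–Schwarz, the parameter difference at every epoch boundary is at most $\sqrt E\exp(5\mu\eta E)\|f\|$. Applying (3) to each epoch bounds the full vector $\delta u$ by $(2E\exp(5\mu\eta E)+1)\|f\|$. Both bounds are at most $3E\exp(5\mu\eta E)\|f\|$. ∎

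### B.2 Proof of Lemma 2

The matrix $DM$ is strictly block lower triangular. Hence $I-DM$ is invertible with a lower triangular inverse, and $R$ is strictly block lower triangular.

Set $v=v^0+(I-DM)^{-1}w$. Then (2) says that $u=c+Mv$ and $\theta=c'+Pv$. Moreover,
$$v-v^0=DM(v-v^0)+w=D(u-u^0)+w.$$
By the definition of the residual, $v_a=z_ag_a(u_a)+w_a-r_a^z(u_a)$, as claimed.

For the cost, splitting $X$ into $n\times n$ blocks computes $XX^\top$ in $O(s^2p\,n^{\omega-1})$ operations. Assembling $M$, inverting the triangular matrix $I-DM$ by block recursion, and forming $R$ take $O((Ns)^\omega)$ operations. Forming $Q$ takes $\lceil p/(Ns)\rceil$ further products of size $Ns$. Since $p\ge n$, the total is $O((sE)^\omega p\,n^{\omega-1})$. This also dominates the matrix–vector products in the base run. ∎

### B.3 Proof of Theorem 1

We first record how deletions move the features. If $z'$ is obtained from $z$ by deleting $k$ examples, then
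$$\|u(z',e')-u(z,e)\|\le\Lambda\big(\sqrt{kE}+\|e'-e\|\big). \tag{4}$$
Indeed, the run $(z',e')$ is also a run with mask $z$, with extra errors that cancel the gradients at the $kE$ deleted visits. Each extra error has norm at most one, so (4) follows from Definition 2.

**Accuracy.** Let $e^t=w^t-r^t(u^t)$, so that $e^0=0$. By Lemma 2,
$$u^t=u(z^t,e^t),\qquad\theta^t=\theta(z^t,e^t).$$
Because $R$ is strictly block lower triangular, $u_a$ has its final value when the sweep reaches visit $a$. Thus
$$\Delta_a=r_a^t(u_a^t)-r_a^{t'}(u_a^{t'}).$$
It follows that $e_a^t-e_a^{t'}$ equals $-\Delta_a$ at skipped visits and is zero elsewhere. The test on $y$ therefore ensures $\|e^t-e^{t'}\|\le\beta$.

The binary expansion of $t'$ has one fewer nonzero digit than that of $t$. By induction,
$$\|e^t\|\le J\beta=\xi/\Lambda\le1.$$
Definition 2 now gives $\|\theta^t-\theta(z^t,0)\|\le\xi$.

**An $\ell_1$ bound.** By (4) and the preceding bounds on the errors,
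$$\|u^{t'}-u^0\|\le2\Lambda\sqrt{KE},\qquad\|u^t-u^{t'}\|\le2\Lambda\sqrt{hE}.$$
If $z_a^t=1$, then $r^t_a$ and $r^{t'}_a$ are the same function. Its derivative at $x$ is $\nabla g_a(x)-\nabla g_a(u^0_a)$, which has norm at most $\|x-u_a^0\|$. Integrating from $u_a^{t'}$ to $u_a^t$ gives
$$\|\Delta_a\|\le\Big(\|u_a^{t'}-u_a^0\|+\tfrac12\|u_a^t-u_a^{t'}\|\Big)\|u_a^t-u_a^{t'}\|.$$
By Cauchy–Schwarz and $h\le K$,
$$\sum_{a:\,z_a^t=1}\|\Delta_a\|\le\big(2\Lambda\sqrt{KE}+\Lambda\sqrt{hE}\big)\,2\Lambda\sqrt{hE}\le6\Lambda^2E\sqrt{Kh}=\frac{\beta^2}{\kappa}. \tag{5}$$

**Number of patches.** By (5), the sum of $\|\Delta_a\|^2$ over all retained visits with $\|\Delta_a\|\le\kappa$ is at most $\beta^2$. So the test on $y$ never fails at such a visit, and all of them are skipped.

Again by (5), the number of retained visits with $\|\Delta_a\|>\kappa$ is at most
$$\frac{\beta^2}{\kappa^2}=\frac{36\Lambda^6E^2J^2Kh}{\xi^2}.$$
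At most $KE$ visits have been deleted during the phase. Visits deleted before the phase have zero residual and need no patch.

Among the first $t$ requests, each value of $h$ occurs at most $t/h$ times, and there are at most $J$ values. The sum of $h$ over these requests is thus at most $tJ$. The total number of patches is at most
$$tKE+\frac{36\Lambda^6E^2J^3\,tK}{\xi^2}\le\frac{37\Lambda^6E^2J^3\,tK}{\xi^2}.\qquad∎$$

### B.4 Proof of Theorem 2

If $\xi n^{(\omega-1)/2}<1$, the claimed cost per request exceeds $p\,n^{\omega-1}$, and retraining meets the bound. Otherwise, run Algorithm 1 in phases of length
$$K=\lceil\xi n^{(\omega-1)/2}\rceil.$$
Each phase begins by retraining with the original seed, so no error carries over. Theorem 1 gives $\xi$-tracking.

A patch costs $O(s(Ns+p))=\tilde O(p)$. Copying a state and evaluating its residuals also cost $\tilde O(p)$. By Lemma 2 and Theorem 1, the total cost is
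$$\tilde O\big(\lceil T/K\rceil\,p\,n^{\omega-1}+TpK/\xi^2\big).$$
Substituting $K$ proves the theorem. ∎

### B.5 Proof of Theorem 3

We need three properties of the interpolation.

**Lemma 3.** *Let $g$ satisfy Assumption 1, and let $\tilde g$ be its interpolation with mesh size $\tau$.*

1. *For every $x$, we have $\|\tilde g(x)\|\le1$ and $\|\tilde g(x)-g(x)\|\le s\tau^2/2$.*
2. *The function $\tilde g-g$ is $s\tau$-Lipschitz.*
3. *For fixed $x,x'$ and a uniform shift, the probability that $x$ and $x'$ do not lie in a common open simplex is at most $s^{3/2}\|x-x'\|/\tau$.*

*Proof.* Write $x=\sum_j\lambda_jx_j$ as a convex combination of the vertices of its simplex. Then $\tilde g(x)=\sum_j\lambda_jg(x_j)$ has norm at most one. When each $g(x_j)$ is expanded around $x$, the linear terms cancel. Each remainder is at most $\|x_j-x\|^2/2\le s\tau^2/2$. This proves part 1.

The vertices of a simplex form a path with one edge in each coordinate direction. Each column of the slope of $\tilde g$ is the average, along one such edge, of the corresponding column of $\nabla g$. For $x$ in the simplex, it differs from that column of $\nabla g(x)$ by at most $\tau\sqrt s$. Hence $\|\nabla\tilde g(x)-\nabla g(x)\|\le s\tau$. Since $\tilde g$ is continuous across simplices, part 2 follows.

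In the coordinates $y=(x-\zeta)/\tau$, the simplices are the cells cut out by the hyperplanes $y_j\in\mathbb Z$ and $y_j-y_l\in\mathbb Z$, for $j\ne l$. Each of these expressions is uniform modulo one. Put $d=x'-x$. By a union bound, the segment from $x$ to $x'$ meets a hyperplane with probability at most
$$\frac1\tau\Big(\sum_j|d_j|+\sum_{j<l}(|d_j|+|d_l|)\Big)=\frac{s\|d\|_1}{\tau}\le\frac{s^{3/2}\|d\|}{\tau}.\qquad∎$$

**Accuracy.** An interpolated run with mask $z$ is an ordinary run with errors
$$e_a=z_a(\tilde g_a-g_a)(u_a).$$
Lemma 3 gives $\|e\|\le\sqrt{nE}\,s\tau^2/2$. Thus $\|\tilde\theta-\theta\|\le\Lambda\|e\|\le\alpha\sqrt n$. The bound on the features follows from $\|X\|\le1$.

**Exactness.** When Algorithm 2 reaches visit $a$, its features are final. At the end of the sweep, $w_a=r_a^t(u_a)$ for every $a$. By Lemma 2, applied to the functions $\tilde g_a$, the output equals the interpolated run with mask $z^t$. For a fixed request sequence, the current seed has its original distribution, so the unlearner is exact.

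**Stability.** Fix all shifts. Let $u,u'$ be the features of interpolated runs with masks $z,z'$, where $z'$ deletes at most $K$ further examples. We view both as ordinary runs with mask $z$. The first has the errors $e$ above, and the second has errors
$$e_a'=z_a(\tilde g_a-g_a)(u_a')-(z_a-z_a')\,\tilde g_a(u_a').$$
By Lemma 3 and Definition 2,
$$\|u'-u\|\le\Lambda\big(s\tau\|u'-u\|+\sqrt{KE}\big).$$
Since $\Lambda s\tau\le1/2$, we conclude that for every choice of shifts,
$$\|u'-u\|\le2\Lambda\sqrt{KE}. \tag{6}$$

**Counting crossings.** Condition on the initialization, the minibatches, and everything before the phase. The new shifts are still independent and uniform.

Fix a set $F$ of at most $K$ further deletions, and let $u^F$ be the features of the corresponding interpolated run. Let $I_a$ indicate that $u_a^F$ and $u_a^0$ do not lie in a common open simplex, and set $Y_F=\sum_aI_a$. A retained visit with $I_a=0$ has zero residual. So the sweep for $F$ uses at most $KE+Y_F$ patches.

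Both $u_a^F$ and $u_a^0$ depend only on $\zeta_1,\dots,\zeta_{a-1}$. Lemma 3 therefore gives
$$\Pr[I_a=1\mid\zeta_1,\dots,\zeta_{a-1}]\le\pi_a:=\frac{s^{3/2}}\tau\|u_a^F-u_a^0\|.$$
By (6) and Cauchy–Schwarz, it is always true that
$$\sum_a\pi_a\le\Pi:=\frac{2\Lambda s^{3/2}E\sqrt{nK}}\tau.$$

The conditional expectation of $\exp(I_a)$ is at most $1+2\pi_a\le\exp(2\pi_a)$. Successive conditioning yields $\mathbb E\exp\big(\sum_a(I_a-2\pi_a)\big)\le1$, and hence $\mathbb E\exp(Y_F)\le\exp(2\Pi)$.

There are at most $(n+1)^K$ choices of $F$. By Jensen's inequality,
$$\mathbb E\max_FY_F\le\ln\sum_F\mathbb E\exp(Y_F)\le2\Pi+K\ln(n+1).$$
This bounds the worst $F$ after the shifts are drawn, so it applies to adaptive requests. Since $K\le n$, the expected number of patches per request is $\tilde O(\sqrt{nK/\alpha})$.

**Running time.** The expected total cost is
$$\tilde O\Big(\lceil T/K\rceil\,p\,n^{\omega-1}+Tp\sqrt{nK/\alpha}\Big).$$
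If $\alpha^{1/3}n^{2\omega/3-1}\ge1$, taking $K$ to be its ceiling gives the stated bound. Otherwise, the claimed cost per request exceeds $p\,n^{\omega-1}$, and retraining suffices. ∎

### B.6 Proof of Theorem 4

Let
$$m=\min\big\{n-2k,\ \lfloor(k/(3000\xi))^2\rfloor\big\}.$$
The assumptions imply $m\ge k$. Let $\mathbf e_0,\dots,\mathbf e_m$ be coordinate vectors in $\mathbb R^n$. Train from zero for two full-batch epochs, with $\eta=1/2$ and $\gamma=1$, on the following examples.

- There are $2k$ examples with input $\mathbf e_0/(2\sqrt k)$. Half have loss $\phi(x)=x$ and form the forget set. The other half have loss $\phi(x)=-x$.
- For each $l=1,\dots,m$, there is an example with input $(\mathbf e_0/\sqrt m+\mathbf e_l)/2$ and gradient $g(x)=\sin^2(x/2)$.
- Any remaining examples have zero input and zero loss.

Each of the first two groups contributes at most $\|\theta\|^2/2$ to $\|X\theta\|^2$. Thus Assumption 1 holds, and Lemma 1 gives constant gain.

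On the full dataset, the model stays at zero. Since $g'(0)=0$, we have $D=0$ and $Q=P$. A patch therefore moves the weights along the input of a single example.

After deletion, the first iterate is $\sqrt k\,\mathbf e_0/4$, so each example in the second group has feature $\sqrt{k/m}/8$. For every $l=1,\dots,m$, coordinate $l$ of the final model then has magnitude
$$\frac14\sin^2\!\left(\frac{\sqrt{k/m}}{16}\right)\ge\frac{k}{2048\,m}.$$
An update that uses at most $m/2$ examples leaves at least $m/2$ of these coordinates at zero. Its error is at least
$$\frac{k}{2048\sqrt{2m}}\ge\frac{3000\,\xi}{2048\sqrt2}>\xi.$$
More than $m/2=\Omega(\min\{n,k^2/\xi^2\})$ examples are therefore needed. ∎

### B.7 Proof of Theorem 5

Let $n=p=3m$. Write the first $2m$ parameters as $(\theta',\theta'')\in\mathbb R^m\times\mathbb R^m$, and leave the others unused. Let $A_l$ and $A'_j$ denote columns. Train from zero with $\eta=1/2$ and $\gamma=1$ on the following examples.

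- For each $j\le m$, there are two examples $j^+$ and $j^-$ with input $(A'_j,0)/2$. Their losses are $-x$ and $x$, respectively.
- For each $l\le m$, there is an example with input $(\mathbf e_l,A_l)/2$. Its gradient is defined by $g(0)=0$ and $g'(x)=\min\{1,\max\{0,5/4-|x|\}\}$.

These losses are convex and satisfy the derivative bounds, and $g(x)=x$ on $[-1/4,1/4]$. Also,
$$\|X\theta\|^2=\tfrac12\|A'^\top\theta'\|^2+\tfrac14\|\theta'+A^\top\theta''\|^2\le\|\theta\|^2.$$

Request deletions in the order $1^-,1^+,2^-,2^+,\dots,m^-,m^+$. Just after $j^-$ is deleted, the gradients of every other pair cancel or are absent. The first iterate of retraining is then $(A'_j/4,0)$.

In the second epoch, example $l$ has feature $(A'_j)_l/8\in[-1/8,1/8]$. The final model therefore satisfies
$$\theta''=-\frac12\sum_l\frac{(A'_j)_l}{8}\cdot\frac{A_l}2=-\frac1{32}AA'_j.$$
Multiplying this block of the unlearner's output by $-32$ recovers column $j$ of $AA'$ within $32\xi$. Building the instance and reading the outputs take $O(m^2)$ operations. This proves part 1.

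If $\tau\le1/8$, every grid point used to interpolate $g$ in these runs lies in $[-1/4,1/4]$, where $g$ is linear. The other gradients are constant. Interpolated SGD therefore returns the same deterministic model as SGD. An exact unlearner for either learner must return that model with probability one, which proves part 2. ∎
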